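# One Coreset for All Feature Augmentations: Optimal Size When the Joins Are Chosen Later

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coreset over multiple tables is a small weighted set of join tuples whose gradient is close to that of the whole join. Existing guarantees concern a join that is fixed beforehand. In feature augmentation, however, the join is what one is searching for, and every one-to-many table that is added or dropped changes how often each base row is counted.

We ask how large a coreset must be if it is selected once and then reweighted for every choice of tables. Suppose that a row has at most $\Delta_h$ partners in table $h$, and let $\Phi=\prod_h 2\sqrt{\Delta_h}/(\sqrt{\Delta_h}+1)$. For bounded, smooth generalized linear models and gradient error $\epsilon$, we prove that $O(\Phi/\epsilon^2)$ tuples suffice on every tree-shaped schema, and that $\Omega(\Phi/\epsilon^2)$ can be necessary on every star schema. The constants are absolute. We also give a sampler that uses an $O(\log 2\Phi)$ factor more tuples, and that neither materializes a join nor enumerates the choices. Finally, for any prescribed family of joins, we determine the worst-case size up to the logarithm of the number of joins. It is governed by the family's *maximum diversity*, an invariant from the theory of magnitude of metric spaces.

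## 1 INTRODUCTION

*Feature augmentation* joins a base table with other tables to obtain better features. A *coreset* replaces the resulting training set with a few weighted tuples. Wang, Chai, Tang, Liu and Li [21] combine the two in RECON, which selects a coreset without materializing the join.

RECON takes the tables to be joined as given. When they must be found by search, its authors suggest running it in each iteration [21, § 2]. They also remark that joins change the distribution of the base table [21, § 6.1]. This change is the obstacle to reusing a coreset across iterations.

Example 1. *[Joins Reweight the Base Table.] A movie with two directors and two production companies occurs once, twice or four times in the training set, depending on which tables are joined. With $m$ such tables, the relative weight of two movies can change by a factor of $2^m$. A movie that a coreset may safely ignore under one augmentation can dominate the gradient under another.*

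The **problem** we study is: **how many tuples must be selected, once, so that they can be reweighted into a coreset for every augmentation?** We call such a set a *universal coreset*. Only its tuples ever need to be labeled or have their features fetched.

Example 2. *[Costs of Different Strategies.] Let $m$ tables join directly with the base table, each with at most $\Delta$ partners per row. One augmentation needs $O(1/\epsilon^2)$ tuples. Up to constants, serving all of them multiplies this number as follows.*

| Strategy | Overhead | $m=20$, $\Delta=2$ |
|---|---|---|
| One coreset per augmentation | $2^m$ | 1,048,576 |
| Shared sampling [7] with the leakage bound of [1, 3] | $m\,(2\Delta/(\Delta+1))^m$ | about $20\times315$ |
| This paper (optimal) | $(2\sqrt\Delta/(\sqrt\Delta+1))^m$ | about 24 |

**Key Idea.** We attach a random sign to each table. The sign biases sampling either toward rows with many partners or toward rows with few. With the right strength of bias, the average of the biased distributions, multiplied by $\Phi$, dominates the distribution of every augmentation. The bias is a product over tables, so it can be pushed down through the join.

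**Challenges.** Two difficulties stand in the way of a tight bound.

- **(C1)** Fan-outs in different tables can be arbitrarily correlated, so join sizes do not factor over the tables.
- **(C2)** A union bound over the augmentations loses a factor of $m$.

**Our Methodology.** We prove an inequality for one table that holds under every weighting of the tuples. It can therefore be applied to one table after another (for **C1**). The same inequality shows that, at any fixed resolution, only $O(\Phi)$ augmentations look different. We turn this into a coreset using Gaussian correlation and partial coloring (for **C2**).

**Contributions.**

(1) We formulate universal coresets and reduce every tree-shaped join to a measure on typed tuples in § 3.

(2) We prove that $O(\Phi/\epsilon^2)$ tuples always suffice (Theorem 1) in § 4.

(3) We give an algorithm, TILT, that selects $O(\Phi\log(2\Phi)/\epsilon^2)$ tuples in linear time per tuple (Theorem 2) in § 5.

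(4) We characterize every family of augmentations by its maximum diversity (Theorem 3) in § 6. In particular, the worst-case size on a star is $\Theta(\Phi/\epsilon^2)$.

## 2 RELATED WORK

**Feature augmentation.** Systems such as ARDA [6] and Hippasus [16] search over candidate tables. ARDA samples the base table before joining and aggregates one-to-many matches, so its row weights do not change. We keep the multiplicities, as [21] does.

**Coreset selection.** Our error measure is the gradient approximation error of [15, 21], divided by the join size. The relational coresets of [5, 10, 21] serve one join. One-shot coresets [2] serve several clustering objectives on one point set. Cormode, Dickens and Woodruff [8] summarize a table whose columns are chosen later. They prove exponential lower bounds for frequency statistics using random codes, and our lower bound also uses a random code. In these works the row multiplicities are fixed.

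**Sampling for many objectives.** Cohen [7] shows that one sample can serve distributions $p_S$ at an overhead of $\sum_\omega\max_S p_S(\omega)$. This sum is also a total sensitivity [12], and it is known in coding as the Shtarkov sum. On a star, changing one table changes a probability by a factor of at most $\Delta$. The leakage bound for differential privacy [1, 3] then bounds the sum by $(2\Delta/(\Delta+1))^m$. With a union bound, this gives the second line of Example 2, the best exponential rate we know how to obtain from earlier results.

We replace $\Delta$ by $\sqrt\Delta$, remove the union-bound loss, and prove a matching lower bound for all coresets. The square root is related in spirit to the bounded-range property of the exponential mechanism [9].

**Magnitude and discrepancy.** Magnitude and its rules for products and one-point unions are due to Leinster [13]. For maximum diversity, see Leinster and Meckes [14]. Repeated shrinking with a fresh change of density follows Talagrand [20] and Reis and Rothvoss [17]. Karnin and Liberty [11] use discrepancy to build coresets for learning. Our new ingredients for this scheme are Lemmas 2–4.

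## 3 UNIVERSAL CORESET FRAMEWORK

### 3.1 Augmentations and Their Gradients

The tables $T_0,\dots,T_m$ form a tree rooted at the base table $T_0$. The tree is a *star* if every other table is a child of $T_0$. Each row of the parent of $T_h$ has at least one and at most $\Delta_h$ partners in $T_h$, where $\Delta_h$ is an integer. Unmatched rows can be given a dummy partner, as in a left outer join. The join predicates are arbitrary, so fuzzy joins are included.

An **augmentation** is a set $S\subseteq[m]$ such that $S\cup\{0\}$ is connected. Its join is $T_S^+$, of size $N_S$. We write $T^+=T^+_{[m]}$, and $t|S$ for the projection of $t\in T^+$ to $T_S^+$.

A tuple $t$ has a concatenated feature vector $\mathbf x_t$ with $\|\mathbf x_t\|\le1$, and a label $y_t$ from its base row. Its loss is $l_t(\theta)=\varphi(\langle\theta,\mathbf x_t\rangle,y_t)$, where $\|\theta\|\le1$. We assume that the derivative $\varphi'$ in the first argument is 1-Lipschitz and has absolute value at most 1 on $[-1,1]$. This covers logistic regression and, after scaling, least squares with bounded labels.

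**Problem (universal coreset).** Let $\mathcal F$ be a nonempty family of augmentations and let $0<\epsilon\le1$. A set $C\subseteq T^+$ is a *universal $\epsilon$-coreset for $\mathcal F$* if, for each $S\in\mathcal F$, there are weights $w^S_t\ge0$ such that

$$\max_{\|\theta\|\le1}\Big\|\frac1{N_S}\sum_{t\in T_S^+}\nabla l_t(\theta)-\sum_{t\in C}w_t^S\,\nabla l_{t|S}(\theta)\Big\|\le\epsilon. \tag{1}$$

Unless specified, $\mathcal F$ contains all augmentations.

<u>Notation.</u> Put

$$\lambda_h=\Delta_h^{-1/2},\qquad \kappa_h=\frac2{1+\lambda_h},\qquad \Phi=\prod_{h=1}^m\kappa_h,\qquad Z(S,S')=\prod_{h\in S\triangle S'}\lambda_h .$$

Let $I=\{h:\Delta_h\ge2\}$. We have $\kappa_h>7/6$ for $h\in I$, and $\lambda_h=\kappa_h=1$ otherwise. Thus key lookups contribute nothing to $\Phi$, and $2^{|I|}\le\Phi^5$.

### 3.2 From Multiple Tables to Typed Tuples

For $t\in T^+$, let $f_h(t)$ be the number of partners in $T_h$ of the row that $t$ uses in the parent of $T_h$. We express each fan-out as a mixture of the two extreme fan-outs. For $h\in I$, define

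$$\mu_h^0(f)=\frac{\Delta_h-f}{(\Delta_h-1)f},\qquad \mu_h^1(f)=\frac{\sqrt{\Delta_h}\,(f-1)}{(\Delta_h-1)f}.$$

These satisfy $\mu_h^0+\lambda_h\mu_h^1=1/f$ and $\lambda_h\mu_h^0+\mu_h^1=\lambda_h$.

A **typed tuple** is a pair $\omega=(t,B)$ with $t\in T^+$ and *type* $B\subseteq I$. Its mass is

$$\mu(\omega)=\prod_{h\in B}\mu_h^1(f_h(t))\prod_{h\in I\setminus B}\mu_h^0(f_h(t)).$$

Let $\Omega$ be the set of typed tuples of positive mass. Throughout, $B$ denotes the type of $\omega$. For $S\subseteq[m]$, define

$$F(S)=\sum_\omega\mu(\omega)Z(S,B),\qquad p_S(\omega)=\frac{\mu(\omega)Z(S,B)}{F(S)}. \tag{2}$$

Both depend only on $S\cap I$. The two identities above give

$$\sum_B\mu(t,B)Z(S,B)=\prod_{h\in S}\lambda_h\prod_{h\notin S}\frac1{f_h(t)}.$$

If $S$ is an augmentation, the last product sums to 1 over the extensions of any tuple of $T_S^+$. Hence **$p_S$ projects to the uniform distribution on $T_S^+$**, and $F(S)=N_S\prod_{h\in S}\lambda_h$.

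The triangle inequality for symmetric differences gives

$$Z(S,B)\ge Z(S,S')Z(S',B),\qquad\text{and so}\qquad F(S)\ge Z(S,S')F(S'). \tag{3}$$

### 3.3 Measuring the Error

For real weights $z$ on a finite list of typed tuples, define the seminorm

$$\|z\|_*=\Big|\sum_\omega z(\omega)\Big|+\max_{\|\theta\|\le1}\Big\|\sum_\omega z(\omega)\nabla l_t(\theta)\Big\|\le2\|z\|_1.$$

The gradient $\nabla l_{t|S}$ is a coordinate projection of $\nabla l_t$ at a parameter padded with zeros. Therefore, any $\nu\ge0$ with $\|\nu-p_S\|_*\le\epsilon$ supplies weights satisfying Eq. 1. Products of vectors below are coordinatewise.

Lemma 1. *For a standard Gaussian vector $g$, we have $\mathbb E\|gz\|_*\le4\|z\|_2$. For $r\ge0$,*

$$\Pr[\|gz\|_*>(4+2r)\|z\|_2]\le e^{-r^2/2}.$$

Proof. Let $\psi(\theta,u)=\varphi'(\langle\theta,\mathbf x\rangle,y)\langle u,\mathbf x\rangle$ for $\|\theta\|,\|u\|\le1$. Then

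$$|\psi(\theta,u)-\psi(\theta',u')|^2\le2\langle\theta-\theta',\mathbf x\rangle^2+2\langle u-u',\mathbf x\rangle^2.$$

By the Sudakov–Fernique inequality [4], the expected supremum of $\sum gz\psi$ is at most that of $\sqrt2\sum z\,(g'\langle\theta,\mathbf x\rangle+g''\langle u,\mathbf x\rangle)$, where $g',g''$ are independent Gaussian vectors. The latter is at most $2\sqrt2\|z\|_2$. The first term of the seminorm adds at most $\|z\|_2$. Finally, $g\mapsto\|gz\|_*$ is $2\|z\|_2$-Lipschitz, so Gaussian concentration gives the tail bound. □

## 4 CORESET SIZE BOUNDED BY FAN-OUTS

We first bound the effect of one table (§ 4.1), then that of all tables (§ 4.2), and then construct the coreset (§ 4.3). The lemmas in this section hold for an **arbitrary** positive measure $\mu$ on a finite set of typed tuples, with $F$ and $p_S$ defined by Eq. 2. The set $S$ ranges over all subsets of $I$.

Let $b_h=\sqrt{(1-\lambda_h)/(1+\lambda_h)}$, so that $1+b_h^2=\kappa_h$ and $1-b_h^2=\kappa_h\lambda_h$. For uniformly random signs $\sigma\in\{\pm1\}^I$, define the **tilt**

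$$\xi_\sigma(B)=\prod_{h\in B}(1-\sigma_hb_h)\prod_{h\in I\setminus B}(1+\sigma_hb_h),$$

and put

$$Y_\sigma=\sum_\omega\mu(\omega)\xi_\sigma(B),\qquad s(\omega)=\Phi\;\mathbb E_\sigma\frac{\mu(\omega)\xi_\sigma(B)}{Y_\sigma}.$$

The measure $s$ has total mass $\Phi$.

### 4.1 Upper Bound for a Single Table

Fix $h\in I$, a positive measure $\nu$ and a typed tuple $\omega$. We drop the subscript $h$. Let $\alpha>0$ be the $\nu$-mass of the tuples whose type agrees with that of $\omega$ at $h$, and let $\beta\ge0$ be the remaining mass. Put

$$P_0=\alpha+\lambda\beta,\qquad P_1=\lambda\alpha+\beta,\qquad Q=\lambda\alpha^2+2\alpha\beta+\lambda\beta^2.$$

Multiply $\nu$ by the factor of $Z(S,\cdot)$ that belongs to $h$, and normalize. The probability of $\omega$, divided by $\nu(\omega)$, becomes $x_0=1/P_0$ if $S$ agrees with $B$ at $h$, and $x_1=\lambda/P_1$ otherwise. Using the factor of $\xi_\sigma$ instead, and averaging over the sign, gives

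$$\bar x=\frac12\sum_{\pm}\frac{1\pm b}{(1\pm b)\alpha+(1\mp b)\beta}=\frac{P_1}{Q}.$$

Lemma 2. *We have $x_1\le\bar x$. Moreover, for all $c_0,c_1\ge0$,*

$$c_0x_0+c_1x_1\le\kappa\bar x\sqrt{c_0^2+c_1^2+2\lambda c_0c_1}.$$

*In particular, $x_0\le\kappa\bar x$.*

Proof. Expanding both sides verifies

$$P_1^2-\lambda Q=(1-\lambda^2)\beta^2,\qquad \kappa P_0P_1-Q=\lambda b^2(\alpha-\beta)^2.$$

The first identity gives $x_1\le\bar x$. The second gives $R:=\kappa P_0P_1/Q\ge1$. Together they give

$$1+\frac{(x_1/x_0-\lambda)^2}{1-\lambda^2}=1+\frac{\lambda^2b^2(\alpha-\beta)^2}{P_1^2}\le1+\frac{\lambda b^2(\alpha-\beta)^2}{Q}=R.$$

Write $c_0x_0+c_1x_1=(c_0+\lambda c_1)x_0+c_1(x_1-\lambda x_0)$. By Cauchy–Schwarz, this is at most

$$\sqrt{(c_0+\lambda c_1)^2+(1-\lambda^2)c_1^2}\cdot x_0\sqrt R.$$

The claim follows because $x_0\sqrt R\le x_0R=\kappa\bar x$. □

### 4.2 Upper Bound for All Augmentations

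Let $a_S=p_S/s$. The next lemma shows that $a_S\le1$, and limits where $a_S$ can be large.

Lemma 3. *For every typed tuple $\omega$, the following hold.*

*(a) $a_S(\omega)\le\prod_{h\in S\triangle B}\kappa_h^{-1}\le(6/7)^{|S\triangle B|}$.*

*(b) Let $0<\eta\le1$. If any two of $S_1,\dots,S_k$ differ at some table $h$ with $\lambda_h\le\eta$, then*

$$\sum_{i=1}^k a_{S_i}(\omega)\le\sqrt{k+\eta k(k-1)}.$$

Proof. For (a), start from $p_S(\omega)$ and replace the factors of $Z(S,\cdot)$ by those of $\xi_\sigma$, one table at a time. At table $h$, fix the signs already introduced. Apply Lemma 2 with $\nu$ equal to $\mu$ times the current factors of all other tables. The replacement costs a factor $\kappa_h$ if $h\notin S\triangle B$, and a factor 1 otherwise. After the last replacement we have $p_S(\omega)\le(s(\omega)/\Phi)\prod_{h\notin S\triangle B}\kappa_h$.

For (b), we induct on $k$, for all index sets $I$ and all measures at once. The case $k=1$ follows from (a). If $k\ge2$, choose a table $h$ with $\lambda_h\le\eta$ at which the sets do not all agree. Let $k_0\ge1$ of them agree with $B$ at $h$, and let $k_1\ge1$ disagree. Put $c_j=\sqrt{k_j+\eta k_j(k_j-1)}\le k_j$.

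For each of the two groups, absorb its common factor at $h$ into $\mu$ and apply the induction hypothesis on $I\setminus\{h\}$. This gives

$$\sum_i p_{S_i}(\omega)\le\frac\Phi{\kappa_h}\,\mathbb E\big[\nu(\omega)(c_0x_0+c_1x_1)\big].$$

Here $\nu$ is $\mu$ times the random tilt on $I\setminus\{h\}$, and $x_0,x_1$ are computed from $\nu$. By Lemma 2, the right side is at most $s(\omega)\sqrt{c_0^2+c_1^2+2\eta k_0k_1}$. This equals $s(\omega)\sqrt{k+\eta k(k-1)}$. □

Write $\|v\|_s^2=\sum_\omega s(\omega)v(\omega)^2$. Then $\|a_S\|_s^2=\sum_\omega p_Sa_S\le1$. The following covering bound depends on the schema only through $\Phi$.

Lemma 4. *For $0<\delta\le1/2$, the set $\{a_S:S\subseteq I\}$ can be covered by $\Phi\exp(O(\log^3(1/\delta)))$ balls of radius $\delta$ in $\|\cdot\|_s$.*

Proof. Put

$$\ell=\log(1/\delta),\quad \tau=\delta^2/2,\quad \eta=\tau^2/2,\quad r=\log_{7/6}(1/\tau),\quad \Lambda=\eta^{-2r}.$$

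Thus $r=O(\ell)$ and $\Lambda=\exp(O(\ell^2))$.

One ball around 0 covers every $a_S$ of norm at most $\delta$. Call the remaining sets $S$ *active*, and let $H_S=\{\omega:a_S(\omega)\ge\tau\}$. For active $S$ we have $\delta^2<\sum p_Sa_S\le\tau+p_S(H_S)$. Hence $s(H_S)\ge p_S(H_S)\ge\tau$.

[Step 1: There are few anchors.] Call $S$ and $S'$ *close* if $|S\triangle S'|\le2r$ and $\lambda_h>\eta$ for all $h\in S\triangle S'$. Let $\mathcal A$ be a maximal family of active sets no two of which are close. Every active set is close to a member of $\mathcal A$.

Suppose that $\omega\in H_A$ for $k$ members $A$ of $\mathcal A$. By Lemma 3(a), each has $|A\triangle B|\le r$. Any two of them are not close, so they must differ at a table with $\lambda_h\le\eta$. Lemma 3(b) gives $k^2\tau^2\le k+\eta k^2$, so $k\le2/\tau^2$. Consequently,

$$\tau|\mathcal A|\le\sum_{A\in\mathcal A}s(H_A)\le2\Phi/\tau^2.$$

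[Step 2: Few tables matter near an anchor.] Fix $A\in\mathcal A$ and put

$$i_h=\sum_{\omega:\,h\in A\triangle B}s(\omega)a_A(\omega)^2.$$

By Lemma 3(a),

$$\sum_h i_h=\sum_\omega p_A(\omega)\,a_A(\omega)\,|A\triangle B|\le\max_{j\ge0}j(6/7)^j<3.$$

Therefore $E=\{h:i_h\ge\delta^2/(8r\Lambda^4)\}$ has size $\exp(O(\ell^2))$.

[Step 3: The other tables act as a scalar.] Let $S$ be close to $A$. Put

$$J=S\triangle A,\qquad S'=A\triangle(J\cap E),\qquad \gamma=Z(S,S')F(S')/F(S).$$

By Eq. 3, $0<\gamma\le1$ and $\gamma a_{S'}\le a_S$. The second inequality is an equality at $\omega$ whenever $A\triangle B$ misses $J\setminus E$. Since $Z(S,A)\ge1/\Lambda$, Eq. 3 also gives $a_S\le\Lambda^2a_A$. Thus

$$\|a_S-\gamma a_{S'}\|_s^2\le\Lambda^4\sum_{h\in J\setminus E}i_h\le\delta^2/4.$$

Rounding $\gamma$ to a multiple of $\delta/2$ adds at most $\delta/2$ to the distance. For each of the at most $2\Phi/\tau^3$ anchors, there are at most $(|E|+1)^{2r}=\exp(O(\ell^3))$ choices of $S'$ and $O(1/\delta)$ rounded scalars. □

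### 4.3 Coresets of Optimal Size

We use two published results on the standard Gaussian measure $\mathsf G$ in $\mathbb R^n$.

- **Gaussian correlation** [19]. Closed, origin-symmetric convex sets satisfy $\mathsf G(\mathcal K_1\cap\mathcal K_2)\ge\mathsf G(\mathcal K_1)\mathsf G(\mathcal K_2)$.
- **Partial coloring** [18]. There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Every closed, origin-symmetric convex set $\mathcal K$ with $\mathsf G(\mathcal K)\ge e^{-cn}$ contains a point of $[-1,1]^n$ with at least $cn$ coordinates in $\{\pm1\}$.

Lemma 5. *There is an absolute constant $c_1$ with the following property. If $\mu$ has $n\ge c_1\Phi$ support points, then some $\mu'\ge0$, supported on at most $(1-c/4)n$ of them, satisfies*

$$\|(\mu'-\mu)Z(S,\cdot)\|_*\le O\big(\sqrt{\Phi/n}\big)\,F(S)\qquad\text{for all }S\subseteq I.$$

Proof. Let $\Omega'=\{\omega:s(\omega)\le2\Phi/n\}$, so that $|\Omega'|\ge n/2$. For a function $v$, let $z_v$ be the restriction of $sv$ to $\Omega'$. Then $\|z_v\|_2\le\sqrt{2\Phi/n}\,\|v\|_s$.

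Put $\mathcal N_0=\{0\}$. For $j\ge1$, Lemma 4 with $\delta=2^{-j-1}$ gives a $2^{-j}$-net $\mathcal N_j\subseteq\{a_S\}$ of size at most $\Phi e^{c_2j^3}$, where $c_2$ is absolute. Stop once the net contains every $a_S$.

Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, and call their difference a *link of level $j$*. There are at most $|\mathcal N_j|$ such links, each of norm at most $2^{1-j}$. Every $a_S$ is a sum of links, one from each level.

Let $r_j=\sqrt{2(c_2+1)j^3}$. For a link $v$ of level $j$, define

$$\mathcal K_v=\{\chi\in\mathbb R^{\Omega'}:\|\chi z_v\|_*\le(4+2r_j)\|z_v\|_2\}.$$

This set is closed, symmetric and convex. By Lemma 1, its measure is at least $1-e^{-(c_2+1)j^3}$. Gaussian correlation and the bound $1-x\ge e^{-2x}$ for $0\le x\le1/2$ give

$$\mathsf G\Big(\bigcap_v\mathcal K_v\Big)\ge\exp\Big(-2\Phi\sum_{j\ge1}e^{-j^3}\Big)\ge e^{-\Phi}.$$

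For large $c_1$, partial coloring yields a point $\chi\in[-1,1]^{\Omega'}$ in this intersection with at least $cn/2$ coordinates in $\{\pm1\}$. After possibly negating $\chi$, at least $cn/4$ coordinates equal $-1$.

Set $\mu'=(1+\chi)\mu$ on $\Omega'$ and $\mu'=\mu$ elsewhere. Then

$$\frac{\|(\mu'-\mu)Z(S,\cdot)\|_*}{F(S)}=\|\chi z_{a_S}\|_*\le\sqrt{\frac{2\Phi}n}\sum_{j\ge1}(4+2r_j)2^{1-j}=O\Big(\sqrt{\frac\Phi n}\Big).\qquad\square$$

Theorem 1. *Every database as in § 3.1 has a universal $\epsilon$-coreset of size $O(\Phi/\epsilon^2)$.*

Proof. Start with the measure $\mu$ of § 3.2. Apply Lemma 5 repeatedly while the support has at least $K=c_3\Phi/\epsilon^2$ points, recomputing $F$ and $s$ each time. The support sizes decrease geometrically. Hence the relative errors of the rounds sum to $O(\sqrt{\Phi/K})$, which is at most $\epsilon/2$ for a large absolute constant $c_3$.

The first term of $\|\cdot\|_*$ controls the change of $F(S)$. So $F(S)$ never exceeds $e^{\epsilon/2}<2$ times its initial value. For the final measure $\hat\mu$ and the initial $F$ and $p_S$, the triangle inequality gives

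$$\|\hat\mu Z(S,\cdot)/F(S)-p_S\|_*\le\epsilon\qquad\text{for all }S.$$

By § 3.3, the tuples in the support of $\hat\mu$ form a universal $\epsilon$-coreset. □

**Remark.** The weights need not be stored separately for each $S$. Each selected typed tuple keeps its type and one number. Its weight for $S$ is then determined by $N_S$, which takes one counting pass over the join keys.

## 5 TILT ALGORITHM

Theorem 1 is an existence result. We now obtain an efficient construction by sampling directly from the tilted measures.

### 5.1 Algorithm Overview

Algorithm 1 draws fresh signs for each tuple. It reads only which rows join, and never reads features or labels. For $h\in I$, put

$$e_h(f)=(1+\sigma_hb_h)\mu_h^0(f)+(1-\sigma_hb_h)\mu_h^1(f),$$

and put $e_h=1$ for $h\notin I$.

**Algorithm 1: TILT**

*Input:* The tables, their fan-out bounds, and a size $K$.

*Output:* $K$ triples $(t,B,Y)$, each produced independently as follows.

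1. Draw $\sigma\in\{\pm1\}^I$ uniformly.
2. From the leaves upward, compute for every row $u$
$$dp[u]=\prod_{\text{child tables }h}\Big(e_h(f_h(u))\sum_{\text{partners }u'\in T_h}dp[u']\Big),$$
where $f_h(u)$ is the number of partners of $u$ in $T_h$.
3. Set $Y=\sum_{u\in T_0}dp[u]$.
4. From the root downward, draw a base row and then one partner in each child table, always proportionally to $dp$. This gives $t$.
5. Put each $h\in I$ into $B$ independently with probability $(1-\sigma_hb_h)\mu_h^1(f_h(t))/e_h(f_h(t))$.

Steps 2–4 are standard weighted join sampling [22]. They give $Y=Y_\sigma$. Given $\sigma$, the pair $\omega=(t,B)$ is drawn with probability $\mu(\omega)\xi_\sigma(B)/Y_\sigma$.

**Weight computation.** When an augmentation $S$ is requested, each triple receives the weight

$$\frac1K\min\{W_S,\Phi/\epsilon\},\qquad\text{where}\quad W_S=\frac{Y\,Z(S,B)}{F(S)}.$$

### 5.2 Gradient Approximation Guarantee

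We first record a standard consequence of a second-moment bound.

Lemma 6. *Let $\mathcal S$ be a family of subsets of $[m]$. Suppose that a random typed tuple $\omega$ comes with random weights $W_S\ge0$ such that, for all $S\in\mathcal S$ and $\omega'\in\Omega$,*

$$\mathbb E\big[W_S\,\mathbb I[\omega=\omega']\big]=p_S(\omega'),\qquad \mathbb EW_S^2\le M.$$

*Then $K=O(M\epsilon^{-2}\log(2|\mathcal S|))$ independent copies, weighted by $\min\{W_S,M/\epsilon\}/K$, are within $\epsilon$ of $p_S$ in $\|\cdot\|_*$ for all $S\in\mathcal S$, with probability at least $0.9$.*

Proof. Fix $S$. Since $(w-b)_+\le w^2/(4b)$, clipping causes a bias of at most $2\,\mathbb E(W_S-M/\epsilon)_+\le\epsilon/2$.

Let $X$ be the distance in $\|\cdot\|_*$ between the clipped estimator and its mean. Symmetrization, comparison of random signs with Gaussians, and Lemma 1 give $\mathbb EX=O(\sqrt{M/K})$.

We use Talagrand's inequality in Bousquet's form [4]. For a supremum $X$ of averages of $K$ i.i.d. centered functions, with variances at most $v$ and absolute values at most $b$, it gives

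$$X\le2\,\mathbb EX+O\big(\sqrt{vr/K}+br/K\big)$$

with probability at least $1-e^{-r}$. Here $v=4M$ and $b=4M/\epsilon$. With $r=\ln(10|\mathcal S|)$ and the stated $K$, this gives $X\le\epsilon/2$. A union bound completes the proof. □

Theorem 2. *With $K=O(\Phi\log(2\Phi)/\epsilon^2)$, TILT returns a universal $\epsilon$-coreset with probability at least $0.9$.*

Proof. Independence of the signs gives

$$\mathbb E\,\xi_\sigma(B)=1,\qquad \mathbb E[\xi_\sigma(B)\xi_\sigma(B')]=\Phi Z(B,B').$$

By the first identity, $W_S$ is unbiased in the sense of Lemma 6. By the second, $\mathbb E[\xi_\sigma(B)Y_\sigma]=\Phi F(B)$. Using Eq. 3,

$$\mathbb EW_S^2=\sum_\omega\frac{\mu(\omega)Z(S,B)^2}{F(S)^2}\,\Phi F(B)=\Phi\sum_\omega p_S(\omega)\frac{Z(S,B)F(B)}{F(S)}\le\Phi.$$

Apply Lemma 6 to the $2^{|I|}\le\Phi^5$ subsets of $I$. □

**Complexity Analysis.** Let $L$ be the number of rows plus the number of joining pairs along the edges of the schema. For equi-joins, grouping by key lets us count only the rows. TILT uses $O(KL)$ arithmetic operations. Reweighting for one augmentation uses $O(L+Km)$.

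## 6 LOWER BOUNDS AND GENERAL FAMILIES

A search may visit only some augmentations, and a deep schema has fewer augmentations than a star. Both situations are captured by the **maximum diversity** [14] of the family,

$$\mathfrak D(\mathcal F)=\Big(\min_\pi\sum_{S,S'\in\mathcal F}\pi_S\pi_{S'}Z(S,S')\Big)^{-1},$$

where $\pi$ ranges over the probability distributions on $\mathcal F$.

### 6.1 Characterization by Maximum Diversity

Theorem 3. *Fix any tree-shaped schema, any fan-out bounds, any family $\mathcal F$ of augmentations and $0<\epsilon\le1/23$. Write $\mathfrak D=\mathfrak D(\mathcal F)$.*

*(a) Every database has a universal $\epsilon$-coreset for $\mathcal F$ of size $O(\mathfrak D\log(2|\mathcal F|)/\epsilon^2)$.*

*(b) For logistic regression on some database with $O(\epsilon^{-4}\log(\mathfrak D/\epsilon))$ features, every such coreset uses $\Omega(\mathfrak D/\epsilon^2)$ distinct base rows.*

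Proof. For (a), partition $\Omega$ into sets $\Omega_S$ according to which $S\in\mathcal F$ maximizes $p_S(\omega)$. Put $u_S=p_S(\Omega_S)$ and $U=\sum_Su_S=\sum_\omega\max_Sp_S(\omega)$. By Eq. 3,

$$1=\sum_{S'}p_S(\Omega_{S'})\ge\sum_{S'}u_{S'}Z(S,S')\frac{F(S')}{F(S)}.$$

Multiply by $u_S$ and sum over $S$. Pairing $(S,S')$ with $(S',S)$ and using $x+1/x\ge2$ eliminates the unknown join sizes:

$$U\ge\sum_{S,S'}u_Su_{S'}Z(S,S')\ge U^2/\mathfrak D.$$

Thus $U\le\mathfrak D$. Draw $\omega$ with probability $q(\omega)=\max_Sp_S(\omega)/U$, and put $W_S=p_S(\omega)/q(\omega)$. Then $W_S\le\mathfrak D$ and $\mathbb EW_S=1$, so Lemma 6 applies with $M=\mathfrak D$.

We prove (b) in three steps.

[Step 1: A code of augmentations.] Draw $\lceil\mathfrak D/4\rceil$ augmentations independently from the optimal $\pi$. For each draw, the expected sum of its $Z$-values with the other draws is at most $1/4$. By Markov's inequality, this sum is at most $1/2$ with probability at least $1/2$. Draws with this property are distinct, since $Z(A,A)=1$. Hence there is $\mathcal C\subseteq\mathcal F$ with $|\mathcal C|\ge\mathfrak D/8$ and

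$$\sum_{A'\in\mathcal C\setminus\{A\}}Z(A,A')\le1/2\qquad\text{for all }A\in\mathcal C. \tag{4}$$

[Step 2: The database.] Let $d=\lfloor1/(513\epsilon^2)\rfloor\ge1$. For each $A\in\mathcal C$, create $d$ *blocks*, each with $\lceil\prod_{h\notin A}\sqrt{\Delta_h}\rceil$ base rows. Below these rows, give every row of the parent of $T_h$ exactly $\Delta_h$ private partners if $h\in A$, and one otherwise.

A block of $A'$ contributes

$$\Big\lceil\prod_{h\notin A'}\sqrt{\Delta_h}\Big\rceil\prod_{h\in A\cap A'}\Delta_h=\rho_{A'}\,Z(A,A')\prod_{h\in[m]}\sqrt{\Delta_h}\prod_{h\in A}\sqrt{\Delta_h}$$

tuples to $T_A^+$, where $\rho_{A'}\in[1,2]$ accounts for rounding. By Eq. 4, each block of $A$ makes up at least a $1/(2d)$ fraction of $T_A^+$.

Give each block a unit vector $v$, so that distinct blocks have inner products of absolute value at most $\zeta=1/(12d)$. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O(d^2\log(2\mathfrak Dd))$. Every row in the block has features $(v,1)/\sqrt2$ and label $+1$. The other tables carry no features. At $\theta=0$, the logistic gradient of each tuple is $-(v,1)/(2\sqrt2)$.

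[Step 3: Half of all blocks must be used.] Suppose that a coreset misses $k=\lceil d/2\rceil$ blocks of some $A\in\mathcal C$, and consider its weights for $S=A$. By the last coordinate of Eq. 1, they sum to at most $1+2\sqrt2\epsilon\le2$.

Let $u$ be the sum of the vectors of these $k$ blocks. Then $\|u\|^2\le k+k^2\zeta\le2k$. The mean of $\langle u,v\rangle$ over $T_A^+$ is at least $k/(2d)-k\zeta$, while its weighted sum over the coreset is at most $2k\zeta$. The gradient error is therefore at least

$$\frac1{2\sqrt2}\cdot\frac{k/(2d)-3k\zeta}{\sqrt{2k}}=\frac{\sqrt k}{16d}\ge\frac1{\sqrt{512d}}>\epsilon,$$

a contradiction. So the coreset meets at least $|\mathcal C|d/2\ge\mathfrak Dd/16$ blocks. □

### 6.2 Effect of the Schema

Corollary 1. *Let $\mathcal F$ contain all augmentations. From the leaves upward, define*

$$M_h=\prod_{\text{children }j\text{ of }h}(M_j+\kappa_j-1).$$

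*Then $\mathfrak D(\mathcal F)\le M_0$, with equality if every table other than $T_0$ has at most one child. In particular, $\mathfrak D=1+\sum_h(\kappa_h-1)$ on a chain starting at $T_0$, and $\mathfrak D=\Phi$ on a star. For $\epsilon\le1/23$, the worst-case size of a smallest universal $\epsilon$-coreset on a star is $\Theta(\Phi/\epsilon^2)$.*

Proof. The number $M_0$ is the magnitude of $\mathcal F$, and the computation follows the rules of [13]. We build a vector $w$ on $\mathcal F$ with $Zw=\mathbf 1$ and $\sum w=M_0$. A leaf has the vector $(1)$. Choices in different branches are independent, so their vectors combine by tensor product.

Given the vector for the choices below a table $j$, we must add the choice "$j$ is absent". Give it weight $\kappa_j/2$, and add $\kappa_j/2-1$ to the weight of "$j$ alone". Since $(1+\lambda_j)\kappa_j/2=1$, the equation $Zw=\mathbf 1$ is preserved. The total grows by $\kappa_j-1$.

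The matrix $Z$ is positive semidefinite, being a principal submatrix of a tensor product of positive semidefinite $2\times2$ matrices. Hence $\pi^{\top}Z\pi\ge(\pi^{\top}Zw)^2/(w^{\top}Zw)=1/M_0$ for every distribution $\pi$.

If $j$ has at most one child, the weight of "$j$ alone" is at least $1/2$ before the update, so it stays nonnegative. When this holds for all $j\ne0$, the distribution $\pi=w/M_0$ attains equality. The last claim follows from Theorems 1 and 3(b). □

**Our scope.** All bounds are worst-case over databases with the given fan-outs, and we report no experiments. The size is tight up to an absolute constant for all augmentations of a star. For other schemas and families, a gap of at most $O(\log 2|\mathcal F|)$ remains. We do not know whether the size in Theorem 1 can be reached efficiently.

## 7 CONCLUSION

One coreset can serve every feature augmentation. On a star schema, a table with fan-out at most $\Delta$ multiplies its worst-case size by $2\sqrt\Delta/(\sqrt\Delta+1)$, up to one absolute constant for the whole product. Key lookups are free, a table of fan-out two costs about 17%, and a table of very large fan-out costs a factor close to two. Along a chain of tables the costs add instead of multiplying. Random tilting achieves the star bound within a logarithmic factor, using only the join structure.

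## REFERENCES

[1] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, and C. Palamidessi. On the relation between differential privacy and quantitative information flow. In *ICALP*, 2011.

[2] O. Bachem, M. Lucic, and S. Lattanzi. One-shot coresets: The case of k-clustering. In *AISTATS*, 2018.

[3] G. Barthe and B. Köpf. Information-theoretic bounds for differentially private mechanisms. In *CSF*, 2011.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] J. Chen, Q. Yang, R. Huang, and H. Ding. Coresets for relational data and the applications. In *NeurIPS*, 2022.

[6] N. Chepurko, R. Marcus, E. Zgraggen, R. C. Fernandez, T. Kraska, and D. R. Karger. ARDA: Automatic relational data augmentation for machine learning. *Proc. VLDB Endow.*, 13(9), 2020.

[7] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

[8] G. Cormode, C. Dickens, and D. P. Woodruff. Subspace exploration: Bounds on projected frequency estimation. In *PODS*, 2021.

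[9] D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. In *NeurIPS*, 2019.

[10] A. Esmailpour and S. Sintos. Improved approximation algorithms for relational clustering. arXiv:2409.18498, 2024.

[11] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

[12] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

[13] T. Leinster. The magnitude of metric spaces. *Documenta Mathematica*, 18, 2013.

[14] T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18(3), 2016.

[15] B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. In *ICML*, 2020.

[16] S. Papadias, K. Patroumpas, and D. Skoutas. Hippasus: Accurate and cost-efficient feature augmentation over relational tables. arXiv:2602.02025, 2026.

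[17] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

[18] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 46(1), 2017.

[19] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48, 2014.

[20] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108(2), 1990.

[21] J. Wang, C. Chai, N. Tang, J. Liu, and G. Li. Coresets over multiple tables for feature-rich and data-efficient machine learning. *Proc. VLDB Endow.*, 16(1), 2022.

[22] Z. Zhao, R. Christensen, F. Li, X. Hu, and K. Yi. Random sampling over joins revisited. In *SIGMOD*, 2018.
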